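# Last-Iterate Convergence Rate of Expectation-Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Within $t$ iterations, expectation-maximization (EM) is known to take a step of squared length $O(1/t)$. This guarantee concerns the shortest step, and its possible failure at the last step has been attributed to non-convexity. We ask how long the last step can be in the standard *convex* application of EM, estimating the weights of $d$ known mixture components. For initializations within unit KL divergence of a solution, the shortest squared step is $O(1/t^2)$. We show that the worst-case last squared step is
$$\Theta\left(\frac{t^{-1-\frac{1}{2d-3}}}{\min\{d,\log t\}^2}\right)$$
for every $d\ge3$, with universal constants. The rate is therefore $t^{-4/3}$ for three components, $t^{-6/5}$ for four, and $1/(t\log^2t)$ when their number is unrestricted. With one additional component, the same polynomial lower bounds hold for EM started at uniform weights.

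## 1 Introduction

Expectation-maximization (EM) [2] is often stopped when its parameters have almost stopped moving. Kumar and Schmidt [1] bound the time until this happens. In a generalization of Mairal's surrogate framework [3], they prove that $\rho$-strongly-convex surrogates give
$$\min_{1\le k\le t}\|\lambda^k-\lambda^{k-1}\|_2^2\le\frac{2(f(\lambda^0)-f(\lambda^*))}{\rho t},$$
where $f$ is the negative log-likelihood (NLL). They point to non-convexity as the reason why the bound may fail for $k=t$. Does convexity remove the difference between the shortest step and the last one? It does for gradient descent with the standard constant step size, whose step lengths never increase. We answer the question for EM on mixture weights. This iteration is also known as Cover's algorithm [4] and, after normalization, as Richardson–Lucy deconvolution.

Kunstner et al. [5] extend the bound above to KL divergence for exponential families, again for the shortest step. For mixture weights, an inequality going back to Csiszár and Tusnády [6] gives $f(\lambda^t)-f(\lambda^*)\le D/(t+1)$, where $D=\mathrm{KL}(\lambda^*\|\lambda^0)$. See Zhao [7], and Aubin-Frankowski et al. [8] for measure spaces. It follows that the shortest squared step is $O(D/t^2)$ and the last is $O(D/t)$. To our knowledge, the latter is the best previous last-step bound that holds uniformly over the data. Zhao's bound on the distance to the solution set involves a data-dependent constant.

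It is also known that multiplicative updates can be delayed by a very small weight. Chen et al. [9] show that Bregman methods can be trapped near spurious stationary points, and Cai et al. [10, 11] separate best-iterate from last-iterate convergence for optimistic multiplicative weights in games. Our lower bounds use such a delay. However, the return of a small weight is by itself only a small movement. The new issue is how much EM can amplify that movement by passing it to heavier components.

Our main contribution is to determine the worst-case last step up to universal constants. For $d\ge3$ and $0<\Delta\le1/e$, define
$$\tau_d(\Delta)=\min\{d,\log(1/\Delta)\}^2\,\Delta^{-\frac1{2d-3}}.$$
We show that, over all problems with $d$ components and initial suboptimality at most $\Delta$, the worst-case squared length of step $t$ has order
$$\frac{\Delta}{\min\{t,\tau_d(\Delta)\}}.$$
Thus the rate of [1] holds at the last iteration for about $\tau_d(\Delta)$ iterations, after which the worst case stops improving. The rate in the abstract follows. Section 2 sets up the problem. Section 3 proves the upper bound, the matching lower bound, and the lower bound from uniform weights. Section 4 discusses what remains open.

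## 2 Surrogate optimization

In the framework of [1], $\lambda^k$ minimizes a surrogate $g_k$ that agrees with $f$ at $\lambda^{k-1}$ and lies above $f$ at its minimizer. The analysis uses strong convexity only through the growth condition
$$g_k(\lambda)-g_k(\lambda^k)\ge\frac\rho2\|\lambda-\lambda^k\|_2^2.$$
EM for mixture weights satisfies this condition with $\rho=1$, even in the $\ell_1$ norm.

### 2.1 EM for mixture weights

Let $\Lambda$ be the probability simplex in $\mathbb R^d$. Each observation has a vector $a\in\mathbb R_+^d\setminus\{0\}$ of likelihoods under the $d$ components, and $\mathbb E$ denotes the average over a finite dataset. We assume that no $a_j$ vanishes on the whole dataset and that $\lambda^0$ has positive entries. The NLL and the EM iteration are
$$f(\lambda)=-\mathbb E\log\langle a,\lambda\rangle,\qquad \lambda_j^{k+1}=\lambda_j^k\,r_j(\lambda^k),\qquad r(\lambda)=-\nabla f(\lambda)=\mathbb E\frac a{\langle a,\lambda\rangle}.$$
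Fix a minimizer $\lambda^*$, and write $f^*=f(\lambda^*)$ and $D_k=\mathrm{KL}(\lambda^*\|\lambda^k)$.

The EM surrogate is $g_k(\lambda)=f(\lambda^{k-1})-\sum_j\lambda_j^k\log(\lambda_j/\lambda_j^{k-1})$, so $g_k(\lambda)-g_k(\lambda^k)=\mathrm{KL}(\lambda^k\|\lambda)$. This gives Cover's progress bound [4], which we combine with the Pinsker and Hellinger bounds on the KL divergence:
$$f(\lambda^{k-1})-f(\lambda^k)\ge\mathrm{KL}(\lambda^k\|\lambda^{k-1})\ge\max\Big\{\tfrac12\|\lambda^k-\lambda^{k-1}\|_1^2,\ \big\|\sqrt{\lambda^k}-\sqrt{\lambda^{k-1}}\big\|_2^2\Big\}.\tag{1}$$
We also use the following known inequalities [7, Theorem 1 and Equation (18)]:
$$f(\lambda^k)-f^*\le\sum_j\lambda_j^*\log r_j(\lambda^k)=D_k-D_{k+1},\qquad f(\lambda^k)-f^*\le\frac{D_0}{k+1}.\tag{2}$$
In particular, $f(\lambda^k)$ and $D_k$ are non-increasing. Summing (1) over the second half of a run and applying (2) gives
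$$\min_{1\le k\le t}\|\lambda^k-\lambda^{k-1}\|_1^2\le 8D_0/t^2.\tag{3}$$

Finally, let $\psi(q)=q-1-\log q$. Then $\psi(q)\ge\frac14\min\{1,(q-1)^2\}$ for all $q>0$, and $\psi(q)\le(q-1)^2$ for $q\ge\frac12$. Optimality gives $r_j(\lambda^*)\le1$ for all $j$. The likelihood ratio $q=\langle a,\lambda\rangle/\langle a,\lambda^*\rangle$ therefore has $\mathbb Eq\le1$, and
$$\mathbb E\min\{1,(q-1)^2\}\le4\,\mathbb E\psi(q)\le4(f(\lambda)-f^*).\tag{4}$$

## 3 Results

Informally, the steps of EM over a short window follow a linear recursion with a small error. The recursion is non-expansive in a weighted Euclidean norm. In the $\ell_1$ norm it can amplify the error, but only polynomially in the length of the window, with a degree determined by $d$. Choosing the best window gives the upper bound, and a chain of overlapping components attains it.

Throughout, $d\ge3$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences. For a matrix, $\|\cdot\|_1$ is the induced operator norm.

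### 3.1 Upper bound

In this subsection, $f(\lambda^0)-f^*\le\Delta\le1/e$ and $u^k=\lambda^{k+1}-\lambda^k$.

**Lemma 1 (Linear model).** *Let $W\ge1$ be an integer and let $\nu=\min\{d,W+1\}$. Put $\mu_j=\min_{0\le k\le W}\lambda_j^k$ and $\|x\|_\mu^2=\sum_jx_j^2/\mu_j$. There are a matrix $P$ and vectors $z^k,s^k$, for $0\le k\le W$, with the following properties.*

*(a) $z^{k+1}=z^k-Pu^k$ for $k<W$.*

*(b) $\sum_k\|s^k\|_\mu^2\le4\Delta$ and $\sum_k(\|z^k-s^k\|_1+\|z^k-u^k\|_1)\le C\nu^2W\Delta$.*

*(c) $P$ is self-adjoint and positive semidefinite for the inner product of $\|\cdot\|_\mu$, and $\|P\|_1\le1$. If $\nu^2W\Delta\le1/144$, then $P$ has an eigenvalue of at least $1/4$.*

*Proof.* For each observation, let $p_k=\langle a,\lambda^k\rangle$, $p_*=\langle a,\lambda^*\rangle$ and $\bar p=\max\{p_*,p_0,\dots,p_W\}$. Writing $\odot$ for the entrywise product, define
$$P=\operatorname{diag}(\mu)\,\mathbb E\frac{aa^\top}{\bar p^2},\qquad z^k=\mu\odot\Big(2\,\mathbb E\frac a{\bar p}-\mathbf 1\Big)-P\lambda^k.$$
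Part (a) is immediate.

We next compare $p_k$ with $\bar p$, using a barycentric spanner [12]. Among the vectors $\lambda^k-\lambda^*$ with $0\le k\le W$, choose a basis of their span with maximal volume. Its index set $J$ has at most $\nu$ elements. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Hence $|p_k/p_*-1|\le\sum_{i\in J}|p_i/p_*-1|$ for every $k$, and
$$0\le1-p_k/\bar p\le2\sum_{i\in J}\min\{1,|p_i/p_*-1|\}.$$
By Cauchy–Schwarz and (4),
$$\mathbb E(1-p_k/\bar p)^2\le16\nu^2\Delta.\tag{5}$$
The identity $1/p_k=2/\bar p-p_k/\bar p^2+(1-p_k/\bar p)^2/p_k$ and the inequality $\langle a,\mu\rangle\le p_k$ now give
$$\|\mu\odot(r(\lambda^k)-\mathbf 1)-z^k\|_1\le16\nu^2\Delta.\tag{6}$$

Let $h^k=\sqrt{\lambda^{k+1}}-\sqrt{\lambda^k}$ and $s^k=2\sqrt\mu\odot h^k$. By (1), $\sum_k\|h^k\|_2^2\le\Delta$, which proves the first claim in (b). Suppressing the indices $j$ and $k$, we have $u=2\sqrt\lambda\,h+h^2$ and $\mu(r-1)=(\mu/\lambda)u$. Both $|u-s|$ and $|\mu(r-1)-s|$ are therefore at most
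$$2(\sqrt\lambda-\sqrt\mu)|h|+h^2.$$
Since $\sqrt{\lambda_j^k}-\sqrt{\mu_j}\le\sum_{l\le W}|h_j^l|$, the sum of this expression over $j$ and $k$ is at most
$$2\sum_j\Big(\sum_{k\le W}|h_j^k|\Big)^2+\Delta\le(2W+3)\Delta.$$
Together with (6), this proves (b).

The definition of $P$ shows that it is self-adjoint and positive semidefinite. Its entries are non-negative, and column $j$ sums to $\mathbb E[\langle a,\mu\rangle a_j/\bar p^2]\le r_j(\lambda^*)\le1$. Its Rayleigh quotient at $\mu$ is at least $(\mathbb E[\langle a,\mu\rangle/\bar p])^2$, because $\sum_j\mu_j\le1$. By (5) and (1),
$$\mathbb E\frac{\langle a,\mu\rangle}{\bar p}\ge\mathbb E\frac{p_0}{\bar p}-\|\lambda^0-\mu\|_1\ge1-4\nu\sqrt\Delta-\sqrt{2W\Delta}.$$
This exceeds $1/2$ when $\nu^2W\Delta\le1/144$. □

Now let $W=L^2$ for an integer $L\ge1$, and let $M=I-P$. The spectrum of $M$ lies in $[0,1]$. We use two families of polynomials: the Chebyshev polynomials $\mathcal T=\{T_0,\dots,T_L\}$ and the monomials $\mathcal P=\{1,x,\dots,x^W\}$. For either family $\mathcal Q$, define
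$$\Gamma(\mathcal Q)=\max_{Q\in\mathcal Q}\|Q(M)\|_1+L^2\Big(1+\max_{Q\in\mathcal Q}\|PQ(M)\|_1\Big).$$
The next proof uses a stopped version of Carne's random-walk representation of matrix powers [13].

**Lemma 2 (Last step of a window).** *For $\mathcal Q=\mathcal T$ and for $\mathcal Q=\mathcal P$,*
$$\|u^W\|_1\le C\sqrt\Delta/L+C\nu^2\,\Gamma(\mathcal Q)\,\Delta.$$

*Proof.* Put $\zeta^k=z^k-u^k$, so that $z^{k+1}=Mz^k+P\zeta^k$. We construct a random time $\sigma\in\{1,\dots,W\}$ and random polynomials $Q_0,\dots,Q_\sigma\in\mathcal Q$ such that $\Pr(\sigma=i)\le C/L^2$ for all $i$ and
$$z^W=\mathbf E\Big[Q_\sigma(M)z^{W-\sigma}+\sum_{i=0}^{\sigma-1}PQ_i(M)\zeta^{W-i-1}\Big].\tag{7}$$
Here $\mathbf E$ is expectation over this auxiliary randomness. Let $U$ be uniform on $\{1,\dots,W\}$. For $\mathcal P$, take $\sigma=U$ and $Q_i=x^i$, and unroll the recursion.

For $\mathcal T$, let $S_i$ be a simple random walk from zero, independent of $U$. Take $Q_i=T_{|S_i|}$, and let $\sigma$ be the minimum of $U$ and the first time that $|S_i|=L$. By the Chebyshev recurrence, the conditional expectation of $Q_{i+1}(M)z^{W-i-1}$ given the walk up to time $i$ is
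$$Q_i(M)Mz^{W-i-1}=Q_i(M)z^{W-i}-PQ_i(M)\zeta^{W-i-1}.$$
Optional stopping gives (7).

By the ballot theorem, the walk first reaches $L$ at time $i$ with probability $(L/i)\Pr(S_i=L)$. Moreover, $\Pr(S_i=L)\le Ci^{-1/2}e^{-L^2/(8i)}$. Indeed, one half of the walk must sum to at least $L/2$, which Hoeffding's inequality controls, and the other half must then take a prescribed value. Hence
$$\Pr(\sigma=i)\le L^{-2}+CLi^{-3/2}e^{-L^2/(8i)}\le C/L^2.$$

In the first term of (7), split $z=s+(z-s)$. All our polynomials are bounded by one on $[0,1]$, so $Q_\sigma(M)$ is non-expansive in $\|\cdot\|_\mu$. Since $\|\cdot\|_1\le\|\cdot\|_\mu$, the contribution of $s$ has $\ell_1$ norm at most
$$\sum_i\Pr(\sigma=i)\|s^{W-i}\|_\mu\le\Big(\frac C{L^2}\sum_k\|s^k\|_\mu^2\Big)^{1/2}\le\frac{C\sqrt\Delta}L.$$
By Lemma 1(b), the contribution of $z-s$ is at most $C\nu^2\Delta\max_Q\|Q(M)\|_1$. The sum in (7) contributes at most $C\nu^2L^2\Delta\max_Q\|PQ(M)\|_1$. Finally, $\|u^W-z^W\|_1\le C\nu^2L^2\Delta$. □

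**Lemma 3 (Amplification).** *We always have $\Gamma(\mathcal T)\le3L^25^L$. If $L\ge d$ and $P$ has an eigenvalue of at least $1/4$, then*
$$\min\{\Gamma(\mathcal T),\Gamma(\mathcal P)\}\le C^d(L/d)^{2d-4}.$$

*Proof.* Since $\|M\|_1\le2$, the Chebyshev recurrence gives $\|T_n(M)\|_1\le5^n$. This proves the first claim.

For the second, put $R=L/d\ge1$. It suffices to show that one of the two families satisfies
$$\|Q(M)\|_1\le C^dR^{2d-4},\qquad\|PQ(M)\|_1\le C^dR^{2d-6}\qquad\text{for all }Q\in\mathcal Q.\tag{8}$$
Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $M$, so $\theta_d\le3/4$. For any polynomial $H$, Newton interpolation and the Cayley–Hamilton theorem give
$$H(M)=\sum_{i=0}^{d-1}H[\theta_1,\dots,\theta_{i+1}]\prod_{l\le i}(M-\theta_lI).$$
Each factor $M-\theta_lI=(1-\theta_l)I-P$ has norm at most two. A divided difference of order $i$ equals $H^{(i)}(x)/i!$ at some $x$ between its nodes. If $\theta_1>7/8$, the divided difference of order $d-1$ is a difference of two of order $d-2$, divided by $\theta_1-\theta_d\ge1/8$. Otherwise all nodes lie in $[0,7/8]$. In both cases,
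$$\|H(M)\|_1\le C^d\Big(\max_{i\le d-2}\max_{[0,1]}\frac{|H^{(i)}|}{i!}+\max_{[0,7/8]}\frac{|H^{(d-1)}|}{(d-1)!}\Big).\tag{9}$$
We apply this to $H=Q$ and $H=(1-x)Q$.

For $d\in\{3,4\}$, use $Q=x^n$ with $n\le L^2$. On $[0,1]$, the $i$th derivative of $x^n$ is at most $L^{2i}$. For $i\in\{1,2\}$, the $i$th derivative of $(1-x)x^n$ has magnitude at most $CL^{2i-2}$, because $(1-x)x^l\le1/(l+1)$. On $[0,7/8]$, derivatives of both polynomials up to order three are bounded independently of $n$. So (9) gives (8).

For $d\ge5$, use $Q=T_n$ with $n\le L$. Fix $x=\cos\alpha$ with $\alpha\in[0,\pi/2]$. Write a complex number as $\cos\omega$ with $\operatorname{Re}\omega\in[0,\pi]$, and put $\beta=|\operatorname{Im}\omega|$. Then
$$|\cos\omega-x|=2\Big|\sin\frac{\omega+\alpha}2\Big|\Big|\sin\frac{\omega-\alpha}2\Big|\ge\frac\beta2\max\{\beta,\sqrt{1-x}\},$$
because both sines have modulus at least $\beta/2$ and the first has modulus at least $\sin(\alpha/2)$.

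Let $v=\max\{1/R,\sqrt{1-x}\}$. On the disc of radius $v/(2R)$ around $x$, we get $\beta\le1/R$. On this disc, therefore, $|T_n(\cos\omega)|=|\cos n\omega|\le e^d$ and $|1-\cos\omega|\le2v^2$. Cauchy's estimate bounds the $i$th Taylor coefficients of $T_n$ and $(1-x)T_n$ at $x$ by
$$e^d(2R/v)^i\qquad\text{and}\qquad2e^dv^2(2R/v)^i.$$
For $i\le d-2$, these are at most $C^dR^{2d-4}$ and $C^dR^{2d-6}$, since $1/R\le v\le1$. For $i=d-1$ and $x\le7/8$ we have $v\ge1/3$, so both are at most $C^dR^{d-1}\le C^dR^{2d-6}$. Again (9) gives (8). □

**Theorem 1 (Upper bound).** *If $f(\lambda^0)-f^*\le\Delta\le1/e$, then for every $t\ge1$,*
$$\|\lambda^t-\lambda^{t-1}\|_1^2\le\frac{C\Delta}{\min\{t,\tau_d(\Delta)\}}.$$

*Proof.* Let $\ell=\log(1/\Delta)$ and $Y=\Delta^{-1/(4d-6)}$, so that $\sqrt{\tau_d(\Delta)}=\min\{d,\ell\}Y$. For an integer $L$ with $1\le L^2\le t-1$, apply Lemmas 2 and 3 to the run started at $\lambda^{t-1-L^2}$. For small constants $c_1$ and $c_2$, we obtain $\|u^{t-1}\|_1\le C\sqrt\Delta/L$ in each of two ranges.

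1. Suppose $L\le c_1\ell$. Since $\nu\le2L^2$, we have $\nu^2\Gamma(\mathcal T)\Delta\le C^L\Delta/L\le\sqrt\Delta/L$.

2. Suppose $d\le L\le c_2dY$. Then $R=L/d$ satisfies $R^{2d-3}\sqrt\Delta\le c_2^d$. In particular, $\nu^2W\Delta\le d^4R^2\Delta\le d^4c_2^{2d}\le1/144$, so Lemma 1(c) supplies the eigenvalue required by Lemma 3. For the better family, $\nu^2\Gamma\Delta\le d^3C^dR^{2d-3}\Delta/L\le\sqrt\Delta/L$.

These ranges cover every $L\le c_3\sqrt{\tau_d(\Delta)}$ if $c_3$ is small. Indeed, if $d\le c_1\ell$, the first covers $L<d$ and the second covers $L\ge d$. If $d>c_1\ell$, then $Y\le e^{1/(2c_1)}$ and the first suffices.

Take $L=\lfloor\min\{\sqrt{t-1},\,c_3\sqrt{\tau_d(\Delta)}\}\rfloor$. If $L\ge1$, the result follows. If $L=0$, then $\min\{t,\tau_d(\Delta)\}\le C$ and the result follows from (1). □

### 3.2 Lower bound

We use a chain of $d$ categorical distributions on $d$ symbols, in which component $j$ emits only the symbols $j-1$ and $j$. Fix a rational $b\ge16$ and an integer $N\ge128$. With $G=mb^{2d-4}$, set
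$$\alpha_i=mb^{2i-2},\quad\gamma_i=mb^{2i-1}\quad(1\le i\le d-2),\qquad\alpha_{d-1}=\gamma_{d-1}=dG,\qquad\alpha_d=\frac G{Ndb},$$
and $\gamma_0=\gamma_d=0$. Choose $m$ so that these numbers sum to one. Then $\frac13\le dG\le\frac12$. Define
$$y_i=\alpha_i+\gamma_i,\qquad\lambda_j^*=\alpha_j+\gamma_{j-1},\qquad A_{jj}=\frac{\alpha_j}{\lambda_j^*},\qquad A_{j-1,j}=\frac{\gamma_{j-1}}{\lambda_j^*},$$
with all other entries of $A$ zero. Column $j$ of $A$ is component $j$, and the dataset has the rational symbol frequencies $y$. Since $A\lambda^*=y$, the point $\lambda^*$ is optimal. With $q_i=(A\lambda)_i/y_i$,
$$f(\lambda)-f^*=\sum_iy_i\psi(q_i),\qquad r_j=\sum_iA_{ij}/q_i.$$

Let $\xi_j=(-1/b)^{j-1}$ for $j<d$ and $\xi_d=-\xi_{d-1}$. Then $\alpha_i\xi_i+\gamma_i\xi_{i+1}=0$ for $i<d$. Introduce coordinates $\phi$ by
$$\lambda_j=\lambda_j^*(1-\xi_j\phi_j),\qquad\phi_{d+1}=0.$$
The first weight vanishes at $\phi_1=1$, and the solution is $\phi=0$. Substitution gives
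$$y_i(q_i-1)=-\alpha_i\xi_i(\phi_i-\phi_{i+1}),\qquad y_i(q_i-1)^2=w_i(\phi_i-\phi_{i+1})^2,\tag{10}$$
where $w_i=m/(1+b)$ for $i\le d-2$, $w_{d-1}=dm/2$, and
$$w_d=\delta:=\alpha_d\xi_d^2=\frac m{Ndb}=\frac{dG}{Nd^2b^{2d-3}}.$$
The definitions also give
$$\sum_{i<d}\frac1{w_i}\le\frac2{N\delta},\qquad y_i\ge b^2\delta,\qquad\sum_j\lambda_j^*\xi_j^2\le4dm,\qquad\lambda_d^*\ge\frac13,\qquad(\lambda_d^*\xi_d)^2\ge\frac{dm}3.\tag{11}$$
The first inequality forces the $\phi_j$ to move together when the suboptimality is of order $\delta$. When the first weight returns from almost zero to $m$, the last must therefore move by about $\sqrt{dm}$.

**Lemma 4 (A late long step).** *Let $N=128$ and $D\ge1$. There is an initialization with $f(\lambda^0)-f^*\le\delta$ and $D_0=D$ such that, for some $k\ge D/(10\delta)$,*
$$|\lambda_d^k-\lambda_d^{k-1}|^2\ge\frac{c\,\delta}{d^2b}.$$

*Proof.* Put $\varepsilon=\alpha_d/\alpha_{d-1}$. For $x\in[0,1)$, take $\phi_1=\dots=\phi_{d-1}=x$ and $\phi_d=x/(1+\varepsilon)$. The weights are positive. They sum to one, because (10) gives $\sum_iy_i(q_i-1)=0$. Moreover,
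$$\sum_iy_i(q_i-1)^2=\delta\phi_d^2(1+\varepsilon/2)\le\delta.$$
Thus $|q_i-1|\le1/16$ and $f-f^*\le\delta$. The divergence $\mathrm{KL}(\lambda^*\|\lambda)$ is zero at $x=0$ and tends to infinity as $x\to1$. Choose $x$ so that it equals $D$.

Every iterate satisfies $\sum_iy_i\psi(q_i)\le\delta$. Since $y_i\ge256\delta$, it follows that $|q_i-1|\le1/8$ and
$$\sum_iy_i(q_i-1)^2\le4(f-f^*)\le4\delta.$$
By (10), (11) and Cauchy–Schwarz, $|\phi_d|\le2$ and $|\phi_j-\phi_d|\le1/4$ for all $j$. At any iterate with $\phi_d\le1/2$, we therefore have $\lambda_j\ge\lambda_j^*/4$ for all $j$, and
$$\mathrm{KL}(\lambda^*\|\lambda)\le\sum_j\frac{(\lambda_j^*-\lambda_j)^2}{\lambda_j}\le81\,dm\le\frac12.\tag{12}$$
On the other hand,
$$D_k-D_{k+1}\le\sum_j\lambda_j^*(r_j-1)=\sum_iy_i\frac{(q_i-1)^2}{q_i}\le5\delta.$$
So $\phi_d^k\le1/2$ is possible only when $k\ge D/(10\delta)$.

It remains to show that the strip $1/4\le\phi_d\le1/2$ is crossed quickly. At an iterate in this strip, convexity and (12) give
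$$\frac\delta{64}\le f-f^*\le\langle r-\mathbf 1,\lambda^*-\lambda\rangle\le\sqrt{81\,dm}\,\Big(\sum_j\lambda_j(r_j-1)^2\Big)^{1/2}.$$
Since $r_j\le2$, inequality (1) shows that the next iteration decreases $f$ by at least $\sum_j\lambda_j(\sqrt{r_j}-1)^2\ge c\delta^2/(dm)$. At most $Cdm/\delta$ iterates can therefore lie in the strip.

By (2) and (10), $\phi_d^k\to0$, so $\phi_d$ crosses the strip. Some step of the crossing ends at $\phi_d\le1/2$ and changes $\phi_d$ by at least $c\delta/(dm)$. By (11), the squared change in $\lambda_d$ is at least $c\delta^2/(dm)$, which has order $\delta/(d^2b)$. □

**Theorem 2 (Lower bound).** *For every $d\ge3$, $0<\Delta\le1/e$ and $t\ge1$, there is a problem with $d$ components and an initialization such that $f(\lambda^0)-f^*\le\Delta$, $D_0\le\max\{1,10t\Delta\}$, and*
$$\|\lambda^t-\lambda^{t-1}\|_2^2\ge\frac{c\Delta}{\min\{t,\tau_d(\Delta)\}}.$$

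*Proof.* We may use fewer than $d$ components. Splitting the first component into identical copies, with its weight in $\lambda^0$ and $\lambda^*$ divided equally, changes neither $f(\lambda^k)$, nor $D_k$, nor the other coordinates.

Write $\delta(d,b)$ for the value of $\delta$ with $N=128$. We may assume $\Delta\le\delta(3,16)$, because the result at that value gives a constant lower bound, which covers larger $\Delta$.

Suppose first that $t\ge\tau_d(\Delta)$. Let $d'$ be the largest integer in $[3,d]$ with $\delta(d',16)\ge\Delta$. By continuity, there is a rational $b\ge16$ with $\Delta/2\le\delta(d',b)\le\Delta$. Then $b^{2d'-3}\le1/\Delta$, which also implies $d'\le\log(1/\Delta)$.

If $d'=d$, this gives $d'^2b\le\tau_d(\Delta)$. If $d'<d$, then $\Delta>\delta(d'+1,16)\ge C^{-d'}$, so $b\le C$ and $d'^2b\le C\tau_d(\Delta)$. In both cases, Lemma 4 with $D=\max\{1,10t\Delta\}$ gives a step of the required length at some $k\ge t$. Start the run at $\lambda^{k-t}$.

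Now suppose that $t<\tau_d(\Delta)$, which implies $t\Delta\le C$. Take two equally frequent symbols and the components $\frac12(1+\varepsilon,1-\varepsilon)$ and $\frac12(1-\varepsilon,1+\varepsilon)$, where $\varepsilon^2=1/(2t)$. For $\lambda=\frac12(1+x,1-x)$,
$$f-f^*=-\tfrac12\log(1-\varepsilon^2x^2),\qquad x_{k+1}=\frac{(1-\varepsilon^2)x_k}{1-\varepsilon^2x_k^2}.$$
Choose $x_0=\sqrt{ct\Delta}\le1/2$ with $c\le1$. Then $f(\lambda^0)-f^*\le\Delta$ and $D_0\le1$. Also $x_0/2\le x_{t-1}\le x_0$, so $x_{t-1}-x_t\ge\frac38\varepsilon^2x_0$. The square of this bound has order $\Delta/t$. □

**Theorem 3 (Convergence rate).** *Let $d\ge3$, $D\ge1$ and $t\ge6D$. Over all problems with $d$ components and initializations with $D_0\le D$, the supremum of $\|\lambda^t-\lambda^{t-1}\|^2$ is within universal constant factors of*
$$\frac{(D/t)^{1+\frac1{2d-3}}}{\min\{d,\log(t/D)\}^2}.$$
*This holds for both the $\ell_1$ and $\ell_2$ norms.*

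*Proof.* By (2), the suboptimality at iteration $\lfloor t/2\rfloor$ is at most $\Delta=2D/t$. At least $t/2\ge1/\Delta\ge c\,\tau_d(\Delta)$ iterations remain, so Theorem 1 gives the upper bound. Theorem 2 with $\Delta=D/(10t)$ gives the lower bound. These constant rescalings of $D/t$ change $\tau_d$ only by universal factors. □

### 3.3 Uniform initialization

Lemma 4 starts with an extremely small first weight. We now show that EM can create such a weight by itself. We add a slowly disappearing component that pushes the first weight down and later releases it. The resulting delay is of the kind familiar from slow passage through a bifurcation [14].

**Theorem 4 (Uniform weights).** *For each $d\ge3$ there is $c_d>0$ with the following property. For every $t\ge1$, there is a problem with $d+1$ components on which EM, started at uniform weights, satisfies*
$$\|\lambda^k-\lambda^{k-1}\|_2^2\ge c_d\,t^{-1-\frac1{2d-3}}\qquad\text{for some }k\ge t.$$

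*Proof.* In this proof, $c$, $C$ and $c_0$ may depend on $d$, but on nothing else. We choose a large $\kappa\ge8$ depending on $d$, then $N$ depending on $d$ and $\kappa$, and then let $b\to\infty$. Asymptotic notation refers to this limit and is uniform in $k$. Its implied constants may depend on $d$, $\kappa$ and $N$. Note that $m$, $\alpha_d$, $\xi_d$ and $\delta$ all tend to zero.

Put $\eta=\kappa^2\delta$. Add to the chain a component $0$ with
$$A_{d,0}=A_{d,d}+\kappa\alpha_d\xi_d,\qquad A_{d-1,0}=A_{d-1,d}-\kappa\alpha_d\xi_d-\eta.$$
It puts its remaining mass $\eta$ on a symbol absent from the data. For large $b$, both displayed entries are within a factor of two of those in column $d$. The point $\lambda^*$, extended by $\lambda_0^*=0$, is still optimal.

Define $\phi_j$ as before for $j<d$, and define $\phi_d$ by $\lambda_0+\lambda_d=\lambda_d^*(1-\xi_d\phi_d)$. Equation (10) is unchanged for $i\le d-2$. For $i=d-1$, the right side of its first identity gains the term $-(\kappa\alpha_d\xi_d+\eta)\lambda_0$. We also have
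$$f-f^*=\sum_iy_i\psi(q_i)+\eta\lambda_0,\qquad q_d-1=-\xi_d(\phi_d-\kappa\lambda_0),\tag{13}$$
$$r_0-r_d=\kappa\alpha_d\xi_d\Big(\frac1{q_d}-\frac1{q_{d-1}}\Big)-\frac\eta{q_{d-1}}.\tag{14}$$

*Step 1: the extra weight persists.* Since $D_k\le D_0$, we have $-\sum_j\lambda_j^*\log\lambda_j^k\le\log(d+1)$. As $\lambda_d^*\ge1/3$, this gives $\lambda_d^k\ge(d+1)^{-3}$. Hence $q_{d-1}$, $q_d$, $r_0$ and $r_d$ always lie in $[c,C]$.

For $i\in\{d-1,d\}$, it follows from (13) that $|1/q_i-1|\le C\sqrt{(f-f^*)/\alpha_d}$. By (14) and (2),
$$|\log(r_0/r_d)|\le C\big(\eta+\sqrt{\eta/(k+1)}\big).$$
Let $k_0=\lceil1/\eta\rceil$. Summing this bound shows that
$$\lambda_0^k\ge c_0>0\qquad\text{for }k\le2k_0.\tag{15}$$

*Step 2: the extra weight decays.* From now on, $k\ge k_0$, so $f-f^*\le\eta\log(d+1)$. By (11), $q_i=1+o(1)$ for all $i$, and
$$\sum_iy_i(q_i-1)^2\le4\eta\log(d+1).\tag{16}$$
The term $i=d-1$ gives $\phi_{d-1}-\phi_d=O(\sqrt{\alpha_d})=o(1)$. The earlier terms give $|\phi_j-\phi_{d-1}|^2\le8\kappa^2\log(d+1)/N$ for $j<d$. Choose $N$ so that this is at most $1/25$. Using $\phi_1<1$ and the term $i=d$, we obtain
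$$|\phi_j-\phi_d|\le\tfrac14,\qquad\phi_d\le\tfrac54,\qquad|\phi_d-\kappa\lambda_0|\le C\kappa.\tag{17}$$
Define
$$F=\alpha_d\xi_d(1/q_d-1)=\delta(\phi_d-\kappa\lambda_0)+o(\delta).$$
Since $q_{d-1}-1=O(\sqrt\delta)$, equation (14) becomes $r_0-r_d=\kappa F-\eta+o(\delta)$. Thus $-C\eta\le r_0-r_d\le-3\eta/4$. As $r_d=1+o(1)$ and $\lambda_d\ge c$, we conclude that
$$\lambda_0^k\le Ce^{-\eta(k-k_0)/2}.$$
Take $\kappa\ge8/c_0$, and put $k_1=\lfloor c_0\kappa k_0/4\rfloor\ge2k_0$. For $k\ge k_1$ we have $\lambda_0\le Ce^{-c\kappa}$, with constants independent of $\kappa$ and $N$. We can therefore fix $\kappa$ so large that
$$\kappa\lambda_0\le\tfrac18,\qquad\lambda_0|r_0-r_d|\le\delta/512\qquad\text{for all }k\ge k_1.\tag{18}$$

*Step 3: the first weight has not returned by time $k_1$.* Let
$$V_k=\sum_{j=1}^d\lambda_j^*\xi_j\log(\lambda_j^k/\lambda_j^*).$$
For $j\ge2$, the logarithms are bounded and $|\xi_j|\le1/b$. Hence $V_k=m\log(1-\phi_1^k)+o(1)$. By (17), $V_k\le o(1)$ always, and $V_k=o(1)$ whenever $\phi_d^k\le1/2$.

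The relations $\alpha_i\xi_i+\gamma_i\xi_{i+1}=0$ give the exact identity $\sum_{j=1}^d\lambda_j^*\xi_j(r_j-1)=F$. Therefore
$$V_{k+1}-V_k=F+O\Big(\sum_{j=1}^d\lambda_j^*|\xi_j|(r_j-1)^2\Big).$$
By Jensen's inequality and (16), $\sum_{j\ge1}\lambda_j^*(r_j-1)^2\le\sum_iy_i(1/q_i-1)^2=O(\delta)$. The terms $j\ge2$ of the remainder thus total $O(\delta/b)$. The term $j=1$ is also $O(\delta/b)$, because $r_1=1/q_1$ and $\lambda_1^*=y_1/(1+b)$.

It follows that $V_{k+1}-V_k\le\delta(2-\kappa\lambda_0^k)$. Summing from $k_0$ and using (15),
$$V_{k_1}\le o(1)+2\delta k_1-c_0\kappa\delta k_0\le o(1)-\frac{c_0}{2\kappa}.$$
For large $b$, this forces $\phi_d^{k_1}>1/2$.

*Step 4: the crossing is fast.* Suppose $k\ge k_1$ and $1/4\le\phi_d\le1/2$. By (13), (18) and convexity,
$$\frac\delta{256}\le f-f^*\le\sum_{j=1}^d(r_j-1)\lambda_j^*\xi_j\phi_j+\lambda_0(r_d-r_0).$$
The last term is at most $\delta/512$. By (17) and Step 1, $\lambda_j\ge c\lambda_j^*$ and $|\phi_j|\le1$ for $j\ge1$. So $\sum_{j\ge1}(\lambda_j^*\xi_j\phi_j)^2/\lambda_j\le Cm$. As in Lemma 4, Cauchy–Schwarz and (1) show that the next iteration decreases $f$ by at least $c\delta^2/m$.

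The remaining suboptimality is $O(\delta)$, so there are $O(m/\delta)=O(b)$ such iterates. By (2) and (13), $\lambda_0^k\to0$ and $\phi_d^k\to0$. Some step after $k_1$ therefore changes $\phi_d$ by $\Omega(1/b)$. It changes $\lambda_0+\lambda_d$ by $\Omega(\sqrt m/b)$, so its squared length is $\Omega(b^{-(2d-2)})$.

Finally, $k_1\ge1/\eta=\Theta(b^{2d-3})$. Taking $b$ to be a sufficiently large constant multiple of $t^{1/(2d-3)}$, rounded up, proves the theorem. □

## 4 Discussion

Convexity does not make the last step of EM comparable to the shortest one. For fixed $d$ and $D$, inequality (3) shows that a step of length at most $\epsilon$ occurs within $O(1/\epsilon)$ iterations. By Theorem 3, the worst-case time after which *all* steps have length at most $\epsilon$ is
$$\Theta\big(\epsilon^{-2+\frac1{d-1}}\big).$$
A stopping rule based on successive iterates can therefore be triggered long before the weights have settled. Theorem 4 shows that this already happens with four components and the default initialization. In all our lower bounds the dataset depends on the horizon, so they are compatible with faster asymptotic rates on a fixed dataset.

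Theorems 1–3 are sharp up to universal constants, but we have not determined the exact rate from uniform weights. With $d\ge4$ components in total, Theorems 3 and 4 place the decay exponent of the squared step between $1+\frac1{2d-3}$ and $1+\frac1{2d-5}$. Closing this gap requires deciding whether the delay must cost a component. It would also be useful to know whether a modification of EM that keeps weights away from zero can guarantee an $O(1/t^2)$ last squared step while retaining the rate in (2).
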